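# From Convex to Nonconvex Convergence of Inexact Splitting Methods via Dissipativity Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study splitting methods with constant coefficients, such as over-relaxed ADMM, for minimizing a sum of smooth functions and one nonsmooth function. Their nonconvex analyses rest on merit functions found separately for each method. We prove two theorems that cover all methods making one proximal or gradient call per function per iteration. First, for any method that passes two linear tests and any curvature bounds, either a finite semidefinite program (SDP) produces a merit function, or the method cycles on a finite-dimensional problem as soon as the bounds are enlarged. Second, every method that converges on convex problems has a merit function on a class of nonconvex problems. After a scaling of its step sizes, such a method therefore handles any smooth nonconvex losses with any weakly convex regularizer. It finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations, tolerates inexact subproblem solutions, converges on coercive semialgebraic problems, and is unstable at smooth strict saddles.

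**Keywords:** Splitting Methods; Nonconvex Optimization; Inexact Solution; Dissipativity Theory

## 1. Introduction

Splitting methods were designed for convex optimization (Lions and Mercier, 1979; Eckstein and Bertsekas, 1992), but machine learning applies them routinely to nonconvex models. A typical problem is

$$\min_x\ F(x)=f_0(x)+\sum_{i=1}^J f_i(x),\qquad J\ge1,\tag{1}$$

where $f_1,\dots,f_J$ are smooth losses and $f_0$ is a nonsmooth regularizer. For $J=1$, the over-relaxed alternating direction method of multipliers (ADMM) reads

$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{f_1/\rho}(z_k+u_k),\\ z_{k+1}&=\operatorname{prox}_{f_0/\rho}\big(\alpha x_{k+1}+(1-\alpha)z_k-u_k\big),\\ u_{k+1}&=u_k-\big(\alpha x_{k+1}+(1-\alpha)z_k-z_{k+1}\big).\end{aligned}\tag{2}$$

Zhou and Pan (2024) analyze (2) for convex objectives by treating it as a dynamical system that dissipates energy. The energy comes from an SDP for the exact method, and the same energy controls the effect of inexact subproblem solutions.

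Their energy is a squared distance to a solution, and its decrease depends on convexity. Nonconvex analyses use a *merit function* instead: a quantity close to $F$ that decreases in proportion to the squared step. Finding one is usually the main difficulty, and it is done anew for each method. When none is found, it is unclear whether the method or the analysis has failed.

We resolve this question for splitting methods with constant coefficients. Apart from linear instability, cycles are the only obstruction to a merit function. Moreover, convergence on convex problems already excludes this obstruction on a nonconvex class.

### 1.1. Related Work

Lessard et al. (2016), Nishihara et al. (2015) and Hu and Lessard (2017) derive sufficient conditions for convex convergence from SDPs. Upadhyaya et al. (2023), whose representation of methods we adopt, decide whether a Lyapunov inequality exists within a prescribed family. Goujaud et al. (2023) use SDPs to search for cycles.

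The closest converse result is due to Kharitenko and Scherer (2022). For a stable scalar plant with one nonlinearity, they show by duality that the Zames–Falb multiplier test is necessary for a gain bound that is uniform in the dimension. We also turn a dual solution into a trajectory. Our systems have an integrator and several nonconvex functions, and we must produce a failure of the unperturbed method.

In the nonconvex setting, merit functions are known for ADMM and Douglas–Rachford splitting (Li and Pong, 2015; Hong et al., 2016; Themelis and Patrinos, 2020; Mei et al., 2026) and for inertial proximal gradient methods (Ochs et al., 2014). Atenas and Solodov (2026) treat several splitting methods with vanishing step sizes. This literature has two limitations.

- The constant-step results concern particular methods. The general framework of Attouch et al. (2013) takes sufficient decrease as a hypothesis.
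- The merit function has a prescribed form, and the method may have to be changed to fit it. For example, Alcantara and Atenas (2025) modify the splitting of Ryu (2020) to obtain descent.

### 1.2. Organization and Contributions of This Paper

Section 2 fixes notation. Section 3 introduces the SDP and derives its consequences. Section 4 contains the two main theorems, and Section 5 gives examples. All proofs are in the Appendix. Our contributions are as follows.

- **Merit function or cycle (Theorem 11).** Suppose that a method passes two linear tests and that the SDP is infeasible for every memory length. Then the exact method has a finite-dimensional cycle in every strictly larger function class.
- **Convex convergence implies nonconvex convergence (Theorem 13).** If a method drives its residual to zero on convex problems, then the SDP is feasible for a class of nonconvex problems. No rate or Lyapunov function is assumed in the convex case.
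- **Guarantees (Theorems 5–7).** Feasibility gives $O(\varepsilon^{-2})$ complexity, convergence of the iterates with a fixed number of warm-started inner steps, and instability of strict saddles.

## 2. Preliminaries and Notation

Vectors lie in a real Hilbert space, and real matrices act on tuples of vectors through the Kronecker product with the identity. A quadratic form is a linear combination of inner products. We write $\Delta x_k=x_{k+1}-x_k$, $\mathbb I_X$ for the $\{0,\infty\}$-indicator of $X$, and $\partial$ for the limiting subdifferential. The letters $c$ and $K$ denote positive constants that may change from line to line.

Let $\mu=(\mu_0,\dots,\mu_J)\ge0$ and $L>0$. The class $\mathcal S(\mu,L)$ consists of the instances of (1) such that

- each $f_i$ is proper and lower semicontinuous, and $f_i+\frac{\mu_i}2\|\cdot\|^2$ is convex;
- for $i\ge1$, $f_i$ is differentiable and $\frac L2\|\cdot\|^2-f_i$ is convex.

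In particular, $v\in\partial f_0(y)$ means that

$$f_0(x)\ge f_0(y)+\langle v,x-y\rangle-\tfrac{\mu_0}2\|x-y\|^2\quad\text{for all }x.\tag{3}$$

A class is *strictly larger* than another if $L$ and every $\mu_i$ are strictly larger.

Given triples $(y^i_k,v^i_k,\phi^i_k)$ of two vectors and a number, put $Y=y^i_l-y^i_k$ and $G=v^i_l-v^i_k$. Define

$$Z^i(k,l)=\phi^i_l-\phi^i_k-\tfrac12\langle v^i_k+v^i_l,Y\rangle,\qquad S^i(k,l)=\tfrac12\langle G+\mu_iY,Y\rangle-\tfrac{\ell_i}2\|G+\mu_iY\|^2,$$

where $\ell_0=0$ and $\ell_i=1/(L+\mu_i)$ for $i\ge1$.

**Lemma 1** (Theorem 4 of Taylor et al. (2017), applied to $f_i+\frac{\mu_i}2\|\cdot\|^2$). *Finitely many triples satisfy $\phi^i_k=f_i(y^i_k)$ and $v^i_k\in\partial f_i(y^i_k)$ for some instance in $\mathcal S(\mu,L)$ if and only if*

$$|Z^i(k,l)|\le S^i(k,l)\quad\text{for all }i,k,l.\tag{4}$$

The interpolant can be taken to be a maximum of affine functions, or its Moreau envelope, minus $\frac{\mu_i}2\|\cdot\|^2$. In finite dimension it is then semialgebraic. Adding the indicator of a large ball to $f_0$ makes $F$ coercive.

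## 3. Dissipativity for Inexact Splitting with Nonconvex Objectives

### 3.1. Inexact Splitting as a Dynamical System

A *method* consists of real matrices $\mathbf A,\mathbf B,\mathbf C,\mathbf D$. Its *exact runs* satisfy the linear equations

$$\xi_{k+1}=\mathbf A\xi_k+\mathbf Bv_k,\qquad y_k=\mathbf C\xi_k+\mathbf Dv_k,\tag{5}$$

together with $v^i_k\in\partial f_i(y^i_k)$ for $i=0,\dots,J$. Two assumptions are in force throughout.

**Assumption 1.** *After a reordering of the functions, $\mathbf D$ is lower triangular. The numbers $d_i=-\mathbf D_{ii}$ are nonnegative, and $d_0>0$.*

Thus $f_i$ is accessed through $\operatorname{prox}_{d_if_i}$ if $d_i>0$ and through its gradient otherwise. Unless stated otherwise, all classes satisfy $\mu_id_i<1$ for every $i$. The subproblems are then strongly convex, and $(\xi_{k+1},y_k,v_k)$ is a Lipschitz function of $\xi_k$.

Define the residual, the sum of the subgradients and the disagreements by

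$$r=(\mathbf A-\mathbf I)\xi+\mathbf Bv,\qquad s=\sum_{i=0}^Jv^i,\qquad\delta^i=y^0-y^i.$$

**Assumption 2.** *The linear map $(\xi,v)\mapsto(y,v)$ is a bijection from $\{r=0\}$ onto $\{s=0,\ \delta=0\}$.*

In words, fixed points correspond one to one to stationary points with their subgradients.

Put $\chi=(y^0,v^1,\dots,v^J)$. By Assumption 2, the map $(\xi,v)\mapsto(r,\chi)$ is injective, hence bijective. Also, $s$ and $\delta$ vanish when $r$ does, so they are linear functions of $r$. We can therefore define a real vector $\sigma$ and a number $\beta$ by

$$s=\sigma^\top r,\qquad \sigma^\top\xi=-\beta y^0+\text{a linear function of }(r,v^1,\dots,v^J).\tag{6}$$

Since $d_0>0$, we can also eliminate $v^0$ from (5) and write

$$\xi_{k+1}=\mathbf A_c\xi_k+\mathbf B_c\chi_k,\tag{7}$$

where $\mathbf A_c-\mathbf I$ is invertible. For any vector $m$, the *drift* with velocity $m$ is the solution of (5) with $\chi_k=(km,0,\dots,0)$ and constant residual. It has $\Delta y^i=m$, $\Delta v=0$ and $v^0=s=-\beta m$.

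We call the method *linearly stable* if $\mathbf A_c$ has spectral radius less than one and $\beta>0$. These are the two linear tests, and both are necessary for convergence.

**Lemma 2.** *Suppose that $\inf_k\|r_k\|=0$ for all exact runs on the instances with $f_1=\dots=f_J=0$ and either $f_0=\mathbb I_{\{0\}}$ or $f_0=\frac t2\|\cdot\|^2$, $t\ge0$. Then the method is linearly stable.*

A *run with errors* $e_k$ satisfies $v^i_k\in\partial f_i(y^i_k)$ and

$$\|\xi_{k+1}-\mathbf A\xi_k-\mathbf Bv_k\|+\|y_k-\mathbf C\xi_k-\mathbf Dv_k\|\le e_k.$$

This covers the error model of Zhou and Pan (2024). Suppose that each subproblem of iteration $k$ is solved to objective accuracy $\epsilon_k$, and let $y_k^i$ be its exact solution. By strong convexity the computed point is within $K\sqrt{\epsilon_k}$ of $y_k^i$, so we may take $e_k^2=K\epsilon_k$.

### 3.2. Convergence Analysis via Dissipativity Theory

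The merit function will be a correction of the Lagrangian

$$\Phi_k=\sum_i\big(\phi^i_k+\langle v^i_k,\delta^i_k\rangle\big),$$

where $\phi_k^i=f_i(y_k^i)$ along a run. Put $b^i_k=Z^i(k,k+1)$. For arbitrary triples, expanding the inner products gives

$$\Phi_l-\Phi_k=\sum_iZ^i(k,l)+\tfrac12\langle s_k+s_l,y^0_l-y^0_k\rangle+\tfrac12\sum_i\langle v^i_l-v^i_k,\delta^i_k+\delta^i_l\rangle,\tag{8}$$

$$Z^i(k,k+j)=\sum_{t=0}^{j-1}b^i_{k+t}+\tfrac12\sum_{t,t'=0}^{j-1}\operatorname{sgn}(t-t')\langle\Delta v^i_{k+t'},\Delta y^i_{k+t}\rangle.\tag{9}$$

Fix a memory length $N\ge1$ and let $w_k=(r_k,\Delta v_k,\dots,\Delta v_{k+N-1})$. Along (5) we have

$$r_{k+1}=\mathbf Ar_k+\mathbf B\Delta v_k,\qquad\Delta y_k=\mathbf Cr_k+\mathbf D\Delta v_k.\tag{10}$$

Substituting (10) defines quadratic forms $q$, $a^i_j$ and $S^i_j$, for $1\le j\le N$, such that

$$\begin{gathered}\Phi_{k+1}-\Phi_k=\sum_ib^i_k+q(w_k),\\ Z^i(k,k+j)=\sum_{t=0}^{j-1}b^i_{k+t}+a^i_j(w_k),\qquad S^i(k,k+j)=S^i_j(w_k).\end{gathered}\tag{11}$$

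For $w=w_0$, write $w^-=(r_0,\Delta v_0,\dots,\Delta v_{N-2})$ and $w^+=(r_1,\Delta v_1,\dots,\Delta v_{N-1})$.

**Definition 3.** *A certificate for $\mathcal S(\mu,L)$ consists of a length $N$, a quadratic form $P$ and numbers $\lambda^i_j\ge|\theta^i_j|$, with $\sum_{j=1}^Nj\theta^i_j=-1$ for every $i$, such that*

$$M(w)=P(w^+)-P(w^-)+q(w)+\sum_{i,j}\big(\lambda^i_jS^i_j(w)+\theta^i_ja^i_j(w)\big)\quad\text{is negative definite.}\tag{12}$$

For each $N$, this is an SDP whose size does not depend on the dimension of (1). In the rest of this section the method is linearly stable, $\mathcal S(\mu,L)$ has a certificate, and the instance belongs to this class and is defined on $\mathbb R^p$. The constants in the statements depend only on the method, the class and the certificate.

**Lemma 4.** *Let $E_k^2=\sum_{t=0}^Ne_{k+t}^2$. There are numbers $\pi^i_t$ such that, along every run with errors, the merit function*

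$$V_k=\Phi_k+P(w_k^-)+\sum_i\sum_{t=0}^{N-2}\pi^i_tb^i_{k+t}$$

*satisfies*

$$V_{k+1}\le V_k-c\|w_k\|^2+KE_k^2,\qquad|V_k-F(y^0_k)|\le K(\|w_k\|^2+E_k^2).\tag{13}$$

*Moreover, $\operatorname{dist}(0,\partial F(y^0_k))\le K(\|r_k\|+e_k)$.*

The form $P$ may be indefinite, so (13) alone does not bound $V_k$ from below. Linear stability supplies the missing bound.

**Theorem 5.** *If $F$ is bounded below, then for every $T\ge N$,*

$$\sum_{k=0}^{T-1}\Big(\operatorname{dist}(0,\partial F(y^0_k))^2+\|r_k\|^2+\|\Delta v_k\|^2\Big)\le K\Big(F(y^0_0)-\inf F+\|w_0\|^2+\sum_{k=0}^Te_k^2\Big).$$

Hence summable objective errors $\epsilon_k$ preserve the $O(\varepsilon^{-2})$ complexity, and a constant error $\epsilon$ limits the attainable stationarity only to $O(\sqrt\epsilon)$. The iterates need not be bounded.

We say that $F$ has the *Łojasiewicz property* if every $\bar x\in\operatorname{dom}\partial F$ admits $\gamma\in[\frac12,1)$ and $K$ with

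$$(F(x)-F(\bar x))^\gamma\le K\operatorname{dist}(0,\partial F(x))$$

whenever $F(x)>F(\bar x)$ and $(x,F(x))$ is close to $(\bar x,F(\bar x))$. Lower semicontinuous semialgebraic functions have this property (see Attouch et al., 2013).

**Theorem 6.** *There is $\vartheta>0$ with the following property. Suppose that $F$ is coercive and has the Łojasiewicz property, and that*

$$e_{k+1}\le\vartheta\,(e_k+\|r_k\|+\|\Delta v_k\|)\quad\text{for all }k.\tag{14}$$

*Then the run has finite length, and all $y^i_k$ converge to the same stationary point of $F$.*

A fixed number of warm-started steps of a linearly convergent inner solver ensures (14). Indeed, let the computed points satisfy $\|\hat y^i_{k+1}-y^i_{k+1}\|\le\tau\|\hat y^i_k-y^i_{k+1}\|$, and take $e_k=K\max_i\|\hat y^i_k-y^i_k\|$. Then

$$e_{k+1}\le K\tau(e_k+e_{k+1}+\|r_k\|+\|\Delta v_k\|),$$

which gives (14) once $\tau$ is below a fixed threshold.

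**Theorem 7.** *Suppose that all $f_i$ are $C^2$ near a stationary point at which $\nabla^2F$ has a negative eigenvalue. Then the Jacobian of the exact iteration at the corresponding fixed point has an eigenvalue of modulus greater than one.*

**Remark 8.** A global minimizer of the proximal subproblem satisfies (3) with $\mu_0=1/d_0$, whatever $f_0$ is. If a certificate exists for this $\mu_0$, the proofs of Theorems 5 and 6 apply to every proper lower semicontinuous $f_0$ whose subproblems are solved globally. This includes sparsity and rank constraints.

## 4. Dissipativity from Convergence

We now show that a convergent method must have a certificate. The first step identifies what infeasibility of (12) produces.

A *helix* is a solution $(\xi_k,y_k,v_k)_{k\in\mathbb Z}$ of (5) in a separable Hilbert space such that $(r_k,\Delta v_k)=U^k(r_0,\Delta v_0)\ne0$ for an orthogonal operator $U$. On a helix, the forms $q$, $a^i_j$ and $S^i_j$ take values independent of $k$, which we denote by the same symbols. These values add under orthogonal sums of helices.

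**Lemma 9.** *If $\mathcal S(\mu,L)$ has no certificate, then there are a helix and numbers $b^0,\dots,b^J$ such that*

$$|a^i_j+jb^i|\le S^i_j\quad\text{for all }i\text{ and }j\ge1,\qquad q+\sum_ib^i\ge0.\tag{15}$$

By (11), this is a trajectory that obeys all interpolation inequalities and never lowers the Lagrangian. It may be unbounded and infinite-dimensional, and its function values may drift. The next lemma closes it into a cycle. The idea is to bend its mean motion into a very large circle and to cancel the drift of each function value by a small phase shift of the corresponding gradient.

**Lemma 10.** *Let the method be linearly stable. Suppose that a helix and numbers $b^i$ satisfy, for some $\eta>0$,*

$$|a^i_j+jb^i|\le S^i_j-\eta j^2\quad\text{for all }i\text{ and }j\ge1,\qquad q+\sum_ib^i=0.\tag{16}$$

*Then there is a periodic helix in finite dimension that satisfies (4) with all $\phi^i_k=0$.*

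**Theorem 11 (merit function or cycle).** *Let the method be linearly stable. Exactly one of the following holds.*

1. *The class $\mathcal S(\mu,L)$ has a certificate.*
2. *Every strictly larger class contains a finite-dimensional, coercive, semialgebraic instance on which the exact method has a nonconstant periodic run.*

Together with Lemma 2, this makes the guarantees of Section 3 automatic. Suppose that $\inf_k\|r_k\|=0$ for all exact runs on the finite-dimensional instances of a class that are bounded below. Then Theorems 5–7 hold on every strictly smaller class.

**Remark 12.** There is also a converse in the setting of Remark 8. Let the method be linearly stable, and suppose that $\mathcal S(\mu,L)$ with $\mu_0=1/d_0$ has no certificate. After any strict increase of $L,\mu_1,\dots,\mu_J$, some instance on $\ell^2$ that is bounded below has an exact run along which $\|r_k\|+\|\Delta v_k\|$ is a positive constant.

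Our second main result requires no information about nonconvex problems.

**Theorem 13 (convex convergence implies nonconvex convergence).** *Suppose that $\inf_k\|r_k\|=0$ for every exact run on every instance in $\mathcal S(0,L')$ that is defined on $\ell^2$ and has a minimizer. Then the method is linearly stable, and the following hold.*

1. *For every $L<L'$ there is $\mu$, with all entries positive, such that $\mathcal S(\mu,L)$ has a certificate. Theorems 5–7 hold on this class with unchanged step sizes.*
2. *There is $t_0>0$, depending only on the method, with the following property. Let $\nabla f_1,\dots,\nabla f_J$ be $\Lambda$-Lipschitz and let $f_0+\frac\Lambda2\|\cdot\|^2$ be proper, closed and convex. If $\mathbf B$ and $\mathbf D$ are multiplied by $t\in(0,t_0/\Lambda]$, then Theorems 5–7 hold with $tF$ in place of $F$.*

A dimension-free convex guarantee in $\mathbb R^p$ also suffices as a hypothesis. A finite part of a run in $\ell^2$, together with a fixed point, lies in a finite-dimensional subspace to which the instance can be restricted.

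## 5. Examples

**A certificate of length one.** For the proximal gradient method with step $d$, $J=1$ and $\mu=0$, take $\lambda^i_1=1$, $\theta^i_1=-1$ and $P(r)=\kappa\|r\|^2$. Then

$$M=(\kappa-\tfrac1d)\|r_1\|^2-\kappa\|r_0\|^2+\langle\Delta v^1_0,r_0\rangle-\tfrac1{2L}\|\Delta v^1_0\|^2.$$

This is negative definite for $L/2<\kappa<1/d$, which recovers the range $d<2/L$.

**Over-relaxed ADMM.** With $\xi=(z,u)$, iteration (2) becomes

$$y^1=z+u-\frac{v^1}\rho,\qquad y^0=z+(\alpha-1)u-\frac{\alpha v^1+v^0}\rho,\qquad\xi^+=\Big(y^0,-\frac{v^0}\rho\Big).$$

Here $\beta=\rho/\alpha$, and $\mathbf A_c$ has eigenvalues $0$ and $1-\alpha$. The iterates can therefore fail to converge for $\alpha\ge2$, a range that the discussion of Theorem 11 in Zhou and Pan (2024) includes. For $0<\alpha<2$, the convex theory of Eckstein and Bertsekas (1992) verifies the hypothesis of Theorem 13 for every $L'$.

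**Splitting of many terms.** The methods of Ryu (2020) and Malitsky and Tam (2023) satisfy Assumptions 1 and 2. On convex problems they iterate averaged operators, so their residuals tend to zero. Theorem 13 gives nonconvex guarantees for both without changing their update rules.

**A limit of the transfer.** Theorem 13 cannot extend to arbitrary $f_0$. The method

$$x_{k+1}=\operatorname{prox}_{df_0}\big(x_k+\kappa(x_k-x_{k-1})-d\nabla f_1(x_k)\big)$$

converges on convex problems when $0\le\kappa<1$ and $dL<2(1-\kappa)$ (Ochs et al., 2014). Let $f_1=0$, and let $f_0$ be the indicator of the points $e^{\mathrm ik\omega}$, where $2\pi/\omega$ is a large integer. The extrapolation of two consecutive vertices has argument $(k+\kappa)\omega+O(\omega^2)$. For $\frac12<\kappa<1$ its nearest vertex is the next one, so the method cycles for every $d$.

## 6. Conclusion

For splitting methods with constant coefficients, dissipativity characterizes nonconvex convergence up to an arbitrarily small change of the curvature bounds. As a consequence, a convex convergence theorem for such a method is also a nonconvex and inexact convergence theorem. We do not bound the memory length $N$, and the admissible nonconvexity has to be computed from the SDP. Methods that call a function several times per iteration, and problems with several nonsmooth terms, are outside our results.

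## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 2

For $f_0=\mathbb I_{\{0\}}$ we have $\chi_k=0$, so $r_k=\mathbf A_c^kr_0$ with $r_0=(\mathbf A_c-\mathbf I)\xi_0$ arbitrary. An eigenvalue of modulus at least one would give a run with $\inf_k\|r_k\|>0$.

If $\beta=0$, a drift with $m\ne0$ has $v=0$. It is then an exact run for $F=0$ with a constant nonzero residual.

If $\beta<0$, take a real $z>1$, $m\neq0$, $\chi_k=z^k(m,0,\dots,0)$ and $\xi_k=(z\mathbf I-\mathbf A_c)^{-1}\mathbf B_c\chi_k$. Then $r_k=(z-1)\xi_k$, and (6) gives $v^0_k=ty^0_k$ with

$$t=(z-1)(-\beta+O(z-1)).$$

For $z$ near one, $t>0$. We obtain an exact run for $f_0=\frac t2\|\cdot\|^2$ with a growing nonzero residual. ∎

### A.2. Proof of Lemma 4

The coefficients of the linear expression $b^i_k+\sum_j\theta^i_j\sum_{t<j}b^i_{k+t}$ sum to zero. If $\pi^i_t$ are their partial sums, the expression equals $\sum_{t=0}^{N-2}\pi^i_t(b^i_{k+t}-b^i_{k+t+1})$. On an exact run, (11) therefore gives

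$$V_{k+1}-V_k+\sum_{i,j}\big(\lambda^i_jS^i(k,k+j)+\theta^i_jZ^i(k,k+j)\big)=M(w_k).$$

The sum is nonnegative by (4).

On a run with errors, (8) and (9) remain exact. Within the window, (10) and the expression of $\delta$ through $r$ hold up to $O(E_k)$. The right-hand side thus changes by at most $KE_k(\|w_k\|+E_k)$. Negative definiteness of $M$ and Young's inequality give the first bound in (13).

The second bound follows from

$$|b^i_{k+t}|\le S^i(k+t,k+t+1)\le K(\|w_k\|^2+E_k^2)$$

and from $|\Phi_k-F(y^0_k)|\le K\|\delta_k\|^2$, which holds by smoothness. Finally, $v^0_k+\sum_{i\ge1}\nabla f_i(y^0_k)$ belongs to $\partial F(y^0_k)$ and has norm at most $\|s_k\|+K\|\delta_k\|$. ∎

### A.3. Proof of Theorem 5

We first prove a boundedness lemma, by a homotopy in the manner of Megretski and Rantzer (1997).

**Lemma 14.** *If $y^0_k$ and $e_k$ are bounded along a run, then the whole run is bounded.*

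*Proof.* Replace every $y^0_k$ by zero. The result is a run with bounded errors for the instance $(\mathbb I_{\{0\}},f_1,\dots,f_J)$. Subtracting affine functions from the $f_i$, and a constant solution of (5) from the run, we may assume that $f_i(0)=0$ and $\nabla f_i(0)=0$.

For $t\in[0,1]$, consider the instance $(\mathbb I_{\{0\}},tf_1,\dots,tf_J)$, which lies in the class. Let $\mathcal T_t$ be its iteration map, and let $W_t(\xi)$ be the value of $V_0$ on its exact run from $\xi$. Here $y^0=0$ and $\|v^i\|\le K\|\delta^i\|\le K\|r\|$ for $i\ge1$, so $\|\xi\|\le K\|r\|$. Lemma 4 gives

$$W_t(\mathcal T_t\xi)\le W_t(\xi)-c\|\xi\|^2.\tag{17}$$

Each call is Lipschitz in its input. By induction over the calls, all vectors in the first $N+1$ iterations have norm at most $K\|\xi\|$ and change by at most $K|t-t'|\|\xi\|$ when $t$ is replaced by $t'$. Hence

$$|W_t(\xi)|\le K\|\xi\|^2,\qquad|W_t(\xi)-W_{t'}(\xi)|\le K|t-t'|\|\xi\|^2.$$

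Since $\mathcal T_0=\mathbf A_c$ is stable, (17) shows that $W_0\ge0$. Whenever $W_t\ge0$, (17) gives $W_t\ge c\|\cdot\|^2$, and so $W_{t'}\ge0$ for $|t-t'|\le c/K$. After finitely many steps we reach $W_1\ge c\|\cdot\|^2$.

By (17), there is then an $n$ with $\|\mathcal T_1^n\xi\|\le\frac12\|\xi\|$ for all $\xi$. The calls are Lipschitz and the errors are bounded, so our run satisfies $\|\xi_{k+n}\|\le\frac12\|\xi_k\|+O(1)$. Thus $\xi_k$ is bounded, and so are $y_k$ and $v_k$. ∎

To prove the theorem, choose a closed ball $X$ containing $y^0_0,\dots,y^0_T$. Keep the run up to time $T$, and continue it exactly with $f_0+\mathbb I_X$ in place of $f_0$. The retained triples still satisfy (3) for this function, and the infimum of the objective does not decrease.

By Lemma 14 the new run is bounded, and so is $V_k$. Its errors vanish after time $T$, so (13) gives $w_k\to0$ and $\lim V_k\ge\inf F$. Summing (13) yields

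$$c\sum_{k\ge0}\|w_k\|^2\le V_0-\inf F+K\sum_{k=0}^Te_k^2.$$

The remaining bounds of Lemma 4 complete the proof. ∎

### A.4. Proof of Theorem 6

By (14),

$$\sum_{k\le T}e_k^2\le e_0^2+3\vartheta^2\sum_{k<T}(e_k^2+\|r_k\|^2+\|\Delta v_k\|^2).$$

For small $\vartheta$, this and Theorem 5 show that $h_k^2=\|w_k\|^2+e_k^2$ is summable.

Condition (14) also gives $e_{k+1}\le K\vartheta h_k$ and $E_k\le e_k+K\vartheta(\|w_k\|+E_k)$. Choose $\kappa$ large and then $\vartheta$ small. By (13), $\widetilde V_k=V_k+\kappa e_k^2$ satisfies

$$\widetilde V_{k+1}\le\widetilde V_k-ch_k^2,\qquad|\widetilde V_k-F(y^0_k)|\le Kh_k^2.$$

So $\widetilde V_k$ and $F(y^0_k)$ have a common finite limit $F_\infty$. By coercivity and Lemma 14, the run is bounded. At any cluster point $\bar x$ of $y^0_k$, inequality (3) and lower semicontinuity give $F(\bar x)=F_\infty$. Lemma 4 then shows that $\bar x$ is stationary.

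We finish with the argument of Attouch et al. (2013), allowing constants to depend on the run. By compactness of the cluster set, a single $\gamma\in[\frac12,1)$ gives $F(y^0_k)-F_\infty\le Kh_k^{1/\gamma}$ for all large $k$. Therefore $g_k=\widetilde V_k-F_\infty$ satisfies $g_k\le Kh_k^{1/\gamma}$ as well. If some $g_k$ is zero, then $h$ vanishes from that time on. Otherwise, for large $k$, concavity gives

$$g_k^{1-\gamma}-g_{k+1}^{1-\gamma}\ge(1-\gamma)g_k^{-\gamma}\,ch_k^2\ge c'h_k.$$

Hence $\sum_kh_k<\infty$. The run has finite length, and $\delta_k\to0$. ∎

### A.5. Proof of Theorem 7

The Jacobian is the iteration matrix of the quadratic instance whose Hessians $H_i$ are those of the $f_i$ at the stationary point. Let $H=\sum_iH_i$. Let $\Pi$ be the projection onto its negative eigenspace, and let $-t_1$ be its negative eigenvalue closest to zero. Write $\mathcal T_t$ for the iteration matrix when $H_0$ is replaced by $H_0+t\Pi$, with $t\ge0$. All these instances lie in the class.

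Let $0\le t<t_1$. By (13), $r_k\to0$ on every bounded run, so $1$ is the only possible eigenvalue of $\mathcal T_t$ on the unit circle. By Assumption 2, its eigenspace has dimension $\dim\ker H$.

This eigenvalue has no Jordan chain. Otherwise some run would have constant $w_k\ne0$ while $y^0_k$ moves along $\ker H$. The objective would be constant and $V_k$ bounded, contradicting (13). The number of eigenvalues on the circle is thus constant on $[0,t_1)$. By continuity, so is the number outside it.

Now take $t=t_1-\varepsilon$. Start at the fixed point of $\mathcal T_{t_1}$ that corresponds to a unit eigenvector of $H$ for $-t_1$. Then $w_0=O(\varepsilon)$ and the objective at $y^0_0$ is $-\varepsilon/2+O(\varepsilon^2)$. So $V_0<0$ for small $\varepsilon$.

If $\mathcal T_t$ had no eigenvalue outside the circle, this run would converge to a fixed point, and $V_k$ would tend to zero. That is impossible because $V_k\le V_0$. Hence $\mathcal T_t$ has such an eigenvalue, and so does $\mathcal T_0$. ∎

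## Appendix B. Proofs for Section 4

The *mean* of a sequence $U^kx$ is the limit of its averages. By the mean ergodic theorem it exists and equals the projection of $x$ onto the fixed space of $U$.

### B.1. Proof of Lemma 9

Fix $N\ge2$. The matrices of the forms $M$ allowed by the linear constraints of Definition 3 make up a convex set that misses the open cone of negative definite matrices. Separation gives a nonzero positive semidefinite matrix whose inner product with each of them is nonnegative. Write it as the Gram matrix of a tuple $w$, so that $M(w)\ge0$ for all choices of $(P,\lambda,\theta)$.

Since $P$ is free, $w^+$ and $w^-$ have the same Gram matrix. The Gram matrix of $(r_t,\Delta v_t)_{0\le t<N}$ is therefore block Toeplitz. We scale it so that $\|r_0\|^2+\|\Delta v_0\|^2=1$.

For each $i$, the linear program on the left below is feasible and bounded below. Linear programming duality gives

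$$\min_{\substack{\lambda_j\ge|\theta_j|\\ \sum_jj\theta_j=-1}}\ \sum_{j=1}^N\big(\lambda_jS^i_j(w)+\theta_ja^i_j(w)\big)=\max\big\{b:\ |a^i_j(w)+jb|\le S^i_j(w)\text{ for }j\le N\big\}.$$

Call this value $b^i$. Then (15) holds for $j\le N$. Since $a^i_1=0$, we have $|b^i|\le S^i_1(w)\le K$, uniformly in $N$.

Let $N\to\infty$ along a subsequence on which every $b^i$ and every Toeplitz block converges. The limit is a positive semidefinite Toeplitz kernel on $\mathbb Z$. It is the Gram kernel of a sequence $(r_k,\Delta v_k)_{k\in\mathbb Z}$, and the shift extends to an orthogonal operator $U$ on the closed span. The first equation of (10) and all inequalities in (15) pass to the limit.

Choose $(\xi_0,v_0)$ with residual $r_0$, and extend it using the increments $r_k$ and $\Delta v_k$. By (10), the residual at time $k$ is $r_k$. The resulting sequence thus solves (5) and is a helix. ∎

### B.2. Proof of Lemma 10

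We regard complex spaces as real Hilbert spaces. The *circle* with frequency $\omega\ne0$ and amplitude $\zeta=(\zeta^0,\dots,\zeta^J)$ is the following solution of (7), with $z=e^{\mathrm i\omega}$:

$$\chi_k=\frac{z^k}{z-1}\zeta,\qquad\xi_k=(z\mathbf I-\mathbf A_c)^{-1}\mathbf B_c\chi_k.$$

We give circles and their orthogonal sums the values $\phi^i_k=0$. Then $Z^i_j=Z^i(k,k+j)$ does not depend on $k$, is additive under orthogonal sums, and equals $a^i_j+jZ^i_1$. On a single circle,

$$Z^i_j=\frac{\sin j\omega}{\sin\omega}Z^i_1,\qquad S^i_j=\frac{\sin^2(j\omega/2)}{\sin^2(\omega/2)}S^i_1\qquad(0<\omega<\pi).\tag{18}$$

*Step 1: separate the mean.* On the given helix, $r_k$ is bounded and $r_{k+1}=\mathbf A_cr_k+\mathbf B_c\Delta\chi_k$. Hence

$$r_k=\sum_{t\ge0}\mathbf A_c^t\mathbf B_c\Delta\chi_{k-1-t}.$$

So $r$, $\Delta y$ and $\Delta v$ are obtained from $\Delta\chi$ by filters whose transfer functions are continuous on the unit circle.

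Split $\Delta\chi_k$ into its mean $m=(m^0,\dots,m^J)$ and an orthogonal fluctuation. The numbers $q$, $a^i_j$ and $S^i_j$ split accordingly. The mean contributes $\bar q$, $0$ and $j^2\bar S^i$, for some numbers $\bar q$ and $\bar S^i$.

The fluctuation has a positive semidefinite matrix-valued spectral measure $\nu$ on $(-\pi,\pi]$ with no atom at zero. Its contributions to $q$, $a^i_j/j^2$ and $S^i_j/j^2$ have the form $\operatorname{Re}\int\operatorname{tr}(\Psi\,d\nu)$ with continuous $\Psi$. For the last two, $\Psi$ depends on $j$ only through the respective factors

$$\frac1{j^2}\sum_{t,t'<j}\operatorname{sgn}(t-t')e^{\mathrm i(t-t')\omega}\qquad\text{and}\qquad\frac1{j^2}\Big|\sum_{t<j}e^{\mathrm it\omega}\Big|^2.$$

Summing geometric series bounds both in modulus by $\min\{1,2\pi/(j|\omega|)\}$. These two contributions therefore tend to zero as $j\to\infty$, and (16) gives $\bar S^i\ge\eta$. In particular $m^0\ne0$, because $\bar S^0$ would vanish otherwise.

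*Step 2: make the fluctuation periodic.* The functions $\Psi$ are uniformly bounded. Away from $\omega=0$ they tend to zero uniformly as $j\to\infty$, so they are equicontinuous there.

Delete the mass of $\nu$ in a small neighborhood of zero. Divide the rest into short arcs, and move the mass of each arc to a rational multiple of $2\pi$ in that arc. This can be done so that every one of the integrals changes by at most $\eta/4$.

Realize each atom by a circle whose amplitude has that atom as its Gram matrix. Their orthogonal sum $\mathcal P$ is finite-dimensional and periodic, so $Z^i_j(\mathcal P)$ and $S^i_j(\mathcal P)$ are bounded in $j$. We now fix $\mathcal P$.

*Step 3: bend the mean.* Let $R$ be a large multiple of the period of $\mathcal P$, and put $\omega=2\pi/R$. Let $\mathcal C$ be the circle with this frequency and amplitude

$$\zeta^0=m^0,\qquad\zeta^i=m^i+\mathrm i\omega\kappa_im^0\quad(i\ge1),$$

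where the real numbers $\kappa_i$ are to be chosen. As $R\to\infty$, its increments on any fixed window converge to the mean increments of the helix. Thus, for fixed $j$,

$$q(\mathcal C)\to\bar q,\qquad a^i_j(\mathcal C)\to0,\qquad S^i_j(\mathcal C)\to j^2\bar S^i.$$

Let $\bar\delta^i$ be the mean of $\delta^i_k$ on the helix. On $\mathcal C$ we have

$$\Delta y^i_0=m^0-(z-1)\delta^i_0=m^0-\mathrm i\omega\bar\delta^i+O(\omega^2),$$

and $v^i_0+v^i_1=-\mathrm i\cot(\omega/2)\zeta^i$ for $i\ge1$. Hence

$$Z^i_1(\mathcal C)=\tfrac12\cot(\omega/2)\,\langle\mathrm i\zeta^i,\Delta y^i_0\rangle\longrightarrow-\kappa_i\|m^0\|^2-\langle m^i,\bar\delta^i\rangle.$$

Since $m^0\ne0$, we can choose $\kappa_i$ so that $Z^i_1(\mathcal P\oplus\mathcal C)\to b^i$ for every $i\ge1$.

The sum $\mathcal P\oplus\mathcal C$ is periodic, and so is its Lagrangian. By (11) it satisfies $q+\sum_iZ^i_1=0$. Comparing with (16) and using Step 2, we see that $Z^0_1(\mathcal P\oplus\mathcal C)$ converges to a number within $\eta/4$ of $b^0$.

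*Step 4: check all pairs.* On $\mathcal P\oplus\mathcal C$, for every fixed $j$,

$$\limsup_{R\to\infty}\big(|Z^i_j|-S^i_j\big)\le-\eta j^2+\tfrac\eta4j^2+\tfrac\eta4j^2+\tfrac\eta4j<0.\tag{19}$$

For large $R$, we have $S^i_1(\mathcal C)\ge\eta/2$, and $Z^i_1(\mathcal C)$ is bounded. So (18) gives, for all $1\le j\le R/2$,

$$S^i_j\ge\frac{2\eta}{\pi^2}j^2-K,\qquad|Z^i_j|\le K(1+j),$$

with $K$ independent of $R$. Hence $|Z^i_j|\le S^i_j$ for $j_0\le j\le R/2$, where $j_0$ is independent of $R$. For large $R$, (19) covers the finitely many $j<j_0$. By periodicity, antisymmetry of $Z$ and symmetry of $S$, inequality (4) holds for all pairs. The solution is nonconstant because $m^0\ne0$. ∎

### B.3. Proofs of Theorem 11 and Remark 12

The form $M$ depends continuously on $(\mu,L)$. A certificate therefore remains valid on some strictly larger class, where (13) excludes nonconstant periodic runs. So the two alternatives are exclusive.

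Suppose that there is no certificate, and take the helix and numbers $b^i$ of Lemma 9. Let $\mathcal S(\mu',L')$ be strictly larger, and write $\widehat S^i_j$ for the values of its forms on the helix. The forms $q$ and $a^i_j$ do not depend on the class.

In the notation of Section 2, the derivative of $S^0$ in $\mu_0$ is $\frac12\|Y\|^2$. For $i\ge1$, the derivatives of $S^i$ in $L$ and $\mu_i$ are

$$\tfrac12\ell_i^2\|G+\mu_iY\|^2\qquad\text{and}\qquad\tfrac12\ell_i^2\|LY-G\|^2.$$

Thus $\widehat S^i_j\ge S^i_j$. Equality forces $y^i$ to have period $j$, and for $i\ge1$ it forces the same for $v^i$.

A drift with $\|m\|^2=t$ has $q=-\beta t$, $a^i_j=0$ and $\widehat S^i_j\ge\kappa tj^2$, where $\kappa>0$ because every $\mu'_i$ is positive. We distinguish three cases.

*Case 1: $q+\sum_ib^i>0$.* Add an orthogonal drift with $t=(q+\sum_ib^i)/\beta$. Then (16) holds for the larger class with $\eta=\kappa t$.

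*Case 2: $q+\sum_ib^i=0$, and some $i$ has $\widehat S^i_j>S^i_j$ for all $j$.* Add an orthogonal drift with small $t>0$, and increase this $b^i$ by $\beta t$. The equality in (16) is preserved. The slack for this index is at least

$$\widehat S^i_j-S^i_j+\kappa tj^2-\beta tj.$$

This is at least $\kappa tj^2/2$ when $j\ge2\beta/\kappa$. For the finitely many other $j$, the same bound holds once $t$ is small. So (16) holds with $\eta=\kappa t/2$.

In both cases, Lemma 10 gives periodic triples that satisfy (4) for the larger class.

*Case 3: for every $i$ there is $j$ with $\widehat S^i_j=S^i_j$.* Then $\chi_k$ is periodic. So is $r_k$, by the series in Step 1 of Section B.2, and hence so is the whole helix. Let $R$ be its period. Define $\phi^i_k$ by requiring $Z^i(k,k+1)=b^i$. By (11) and (15), these triples satisfy (4). Since $S^i_R=0$, the values $\phi^i_k$ are periodic too. The helix spans a finite-dimensional space.

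In every case, Lemma 1 provides a coercive semialgebraic instance in the larger class for which the periodic helix is an exact run. Its state is not constant, since $v_k$ is a function of $\xi_k$ and $(r_k,\Delta v_k)\ne0$. This proves Theorem 11.

For Remark 12, keep $\mu'_0=\mu_0=1/d_0$. Case 1, and Case 2 with $i\ge1$, are unchanged. In the remaining case, $(y^i_k,v^i_k)$ is periodic for all $i\ge1$. Define the values $\phi_k^i$ and interpolate $f_1,\dots,f_J$ as in Case 3. The points $y^0_k=y^1_k+\delta^1_k$ lie in a closed ball $X$. Take

$$f_0(x)=\mathbb I_X(x)+\sup_k\big\{\phi^0_k+\langle v^0_k,x-y^0_k\rangle-\tfrac{\mu_0}2\|x-y^0_k\|^2\big\}.$$

By (4), $f_0(y^0_k)=\phi^0_k$ and (3) holds, so each $y^0_k$ solves its subproblem globally. The helix is an exact run, and $F$ is bounded below. ∎

### B.4. Proof of Theorem 13

Linear stability follows from Lemma 2. It suffices to show that $\mathcal S(0,L)$ has a certificate for every $L<L'$. Part 1 then follows from the continuity of $M$ in $\mu$. For part 2, multiplying $\mathbf B$ and $\mathbf D$ by $t$ amounts to running the original method on $tF$, so we can fix one such class and take $t_0=\min\{L,\mu_0,\dots,\mu_J\}$.

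Suppose that $\mathcal S(0,L)$ has no certificate. Take the helix of Lemma 9 and define $\phi^i_k$ by $Z^i(k,k+1)=b^i$. Then (4) holds and $\Phi_k$ is nondecreasing. We will turn this helix into a run on a convex feasibility problem.

*Step 1: the gradients are bounded.* Let $\varrho_j^2=\sum_{i\ge1}\|v^i_j-v^i_0\|^2$. The sequences $r_k$, $s_k$ and $\delta_k$ have constant norms. Summing (6) gives

$$\beta(y^0_j-y^0_0)=-\sum_{t=0}^{j-1}s_t+O(1+\varrho_j).\tag{20}$$

Since $\langle s_k,s_l\rangle$ depends only on $|k-l|$,

$$\Big\langle s_j-s_0,\sum_{t=0}^{j-1}s_t\Big\rangle=\langle s_j,s_0\rangle-\|s_0\|^2=O(1).$$

Therefore

$$0\le2\sum_iS^i_j=\langle s_j-s_0,y^0_j-y^0_0\rangle-\sum_{i\ge1}\langle v^i_j-v^i_0,\delta^i_j-\delta^i_0\rangle-\frac{\varrho_j^2}L\le K(1+\varrho_j)-\frac{\varrho_j^2}L.$$

So $\varrho_j$ is bounded. Every $S^i_j$ is nonnegative and hence bounded, and by (4) so is every $Z^i(0,j)$.

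*Step 2: the means vanish.* Let $\bar s$ be the mean of $s_k$. By (20), $(y^0_j-y^0_0)/j\to-\bar s/\beta$. Also $\langle s_j,\bar s\rangle=\|\bar s\|^2$. Dividing (8), with $(k,l)=(0,j)$, by $j$ gives in the limit

$$0\le-\|\bar s\|^2/\beta.$$

Thus $\bar s=0$ and $y^i_j-y^i_0=o(j)$. Together with Step 1, this shows that $\Delta\chi_k$ has mean zero. Since $\mathbf A_c-\mathbf I$ is invertible, $r_k$ and $\delta_k$ have mean zero as well.

*Step 3: center the gradients.* For $i\ge1$, let $\tilde v^i$ be a weak cluster point of the bounded sequence $\frac1n\sum_{k=1}^n(v^i_0-v^i_k)$. From $U(v^i_k-v^i_0)=v^i_{k+1}-v^i_1$ we get

$$U\tilde v^i-\tilde v^i=v^i_1-v^i_0.$$

This identity survives if we remove from $\tilde v^i$ its component in the fixed space of $U$, which we do. It implies that $v^i_k-U^k\tilde v^i$ is constant.

By Assumption 2, we can subtract a constant solution of (5) so that $v^i_k=U^k\tilde v^i$ for all $i\ge1$. The increments, and therefore (15), are unchanged. We redefine $\phi^i_k$ using the same $b^i$. Since $v^0=s-\sum_{i\ge1}v^i$, every $v^i_k$ now equals $U^kv^i_0$ and has mean zero.

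The difference $\Delta\phi^i_k=b^i+\frac12\langle v^i_k+v^i_{k+1},\Delta y^i_k\rangle$ is then independent of $k$. By Steps 1 and 2,

$$\phi^i_j-\phi^i_0=Z^i(0,j)+\tfrac12\langle v^i_0+v^i_j,y^i_j-y^i_0\rangle=o(j).$$

So every $\phi^i_k$ is constant in $k$.

*Step 4: construct the instance.* Embed the helix in $\ell^2$. Put $x^0_k=y^0_k$ and $x^i_k=y^i_k-v^i_k/L$ for $i\ge1$. Since $\phi^i_k$ and $\|v^i_k\|$ are constant in $k$, inequality (4) gives

$$0\le Z^i(k,l)+S^i(k,l)=-\langle v^i_k,x^i_l-x^i_k\rangle.$$

Hence $v^i_k$ is normal at $x^i_k$ to the closed convex hull $X_i$ of $\{x^i_l:l\in\mathbb Z\}$.

For $i\ge1$, let $\widehat X_i$ be the set of points within distance $(1/L-1/L')\|v^i_0\|$ of $X_i$. If $v^i_0=0$, let $\widehat X_i$ be the whole space instead. The projection of $y^i_k$ onto $\widehat X_i$ is $y^i_k-v^i_k/L'$. The helix is therefore an exact run for the instance

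$$f_0=\mathbb I_{X_0},\qquad f_i=\tfrac{L'}2\operatorname{dist}(\cdot,\widehat X_i)^2\quad(i\ge1),$$

which belongs to $\mathcal S(0,L')$.

The sequence $x^0_k-x^i_k=\delta^i_k+v^i_k/L$ has mean zero. So the point $\frac1n\sum_{k=1}^nx^0_k\in X_0$ lies in every $\widehat X_i$ for large $n$, and it minimizes $F$.

Finally, $\|r_k\|$ is constant along the run. It is nonzero, since otherwise $\xi_k$ and hence $v_k$ would be constant, which the definition of a helix excludes. This contradicts the hypothesis of the theorem. ∎
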